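# Exact Asymptotics of Recursive Feature Machines in the Quadratic Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive feature machine (RFM) alternates kernel ridge regression (KRR) with an update of the kernel's metric by the average gradient outer product of the fitted predictor. After one update the kernel depends on all inputs and labels, so the high-dimensional theory of KRR no longer applies. We determine the exact limit of RFM, with spectrally clipped updates, when the sample size $n$ is proportional to the squared dimension $d^2$. The same data are used at every iteration. For anisotropic Gaussian inputs and quadratic teachers, a closed recursion in free probability gives the training error, the test error and the learned metric after any fixed number of iterations. For a range of update exponents we solve the long-time limit by two scalar equations. It follows that RFM learns low-rank teachers at sample sizes where every fixed kernel fails, and that feature learning makes generalized cross-validation inconsistent. The proof rests on a quadratic approximation of kernel matrices that holds simultaneously for all well-conditioned metrics.

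## 1 Introduction

The precise theory of high-dimensional kernel regression concerns kernels chosen before the data are seen. An inner-product kernel acts as a linear kernel when $n\asymp d$ (El Karoui, 2010). Pandit, Wang and Zhu (2024) showed that it acts as a quadratic kernel when $n\asymp d^2$, and computed the errors of KRR as functions of the data covariance.

Changing the covariance is the same as changing the metric inside the kernel, and the metric can be learned. Recursive feature machines (Radhakrishnan et al., 2024) do this. They were introduced both as a practical method and as a model of feature learning in neural networks. This leads to the question:

*What are the exact errors of a kernel machine that learns its metric from the same samples that it fits?*

The quadratic regime is the natural place to ask. The metric then has as many parameters as there are samples, up to a constant, so both learning and overfitting appear at leading order.

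### 1.1 Main contributions

Let $K_M(x,x')=f(x^\top Mx'/d)$. Starting from $M_0=I$, with $K_t=(K_{M_t}(x_i,x_j))_{i,j\le n}$, RFM computes

$$
\hat f_t(x)=K_{M_t}(x,X)(K_t+\lambda_tI)^{-1}y,\qquad
\Gamma_t=\frac{d}{2n}\sum_{i=1}^n\nabla\hat f_t(x_i)\nabla\hat f_t(x_i)^\top,\qquad
M_{t+1}=\psi(\Gamma_t).\tag{1}
$$

Here $\Gamma_t$ is the scaled average gradient outer product (AGOP). Optionally, $M_{t+1}$ is rescaled to have trace $d$. The main example is a matrix power with a floor and a cap,

$$
\psi(u)=\beta\,(\min(u,L)+\epsilon_0)^s,\qquad \beta,L,\epsilon_0,s>0.\tag{2}
$$

We prove three main results.

- The quadratic approximation of the kernel matrix holds uniformly over metrics when it is tested on delocalized vectors (Theorem 1). In operator norm it fails.
- Every iterate of (1) has a deterministic limit, given by an explicit recursion (Theorem 2). All exponents $s$, ridgeless fits and the Gaussian kernel are covered.
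- For isotropic data, $s\le1/4$ and a constant total ridge, the recursion converges geometrically to a spectral denoiser applied to the teacher plus semicircular noise (Theorem 3).

### 1.2 Related work

**Kernel regression in the polynomial regime.** Fixed kernels were analyzed by Ghorbani et al. (2021), Xiao et al. (2022), Misiakiewicz and Saeed (2024), Pandit et al. (2024) and Kaushik et al. (2025). These results correspond to $t=0$.

**Recursive feature machines.** For linear predictors, RFM is a form of iteratively reweighted least squares (Mohan and Fazel, 2012; Radhakrishnan et al., 2025). Cheng et al. (2026) show that linear RFM tracks its infinite-data trajectory. Kaushik et al. (2024) give exact asymptotics for diagonal reweighting of linear models with fresh batches. For nonlinear kernels, Zhu et al. (2025) learn sparse functions by reweighting coordinates. Zhu et al. (2026) prove that the first AGOP recovers a fixed-dimensional subspace, and leave the error of the second fit as a conjecture. We know of no earlier exact formula for the error of a nonlinear RFM after an update.

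**Quadratic networks and matrix sensing.** Erba et al. (2025) characterize quadratic networks with weight decay through nuclear-norm regression. Fixed-point equations of the type in Theorem 3 appear there for convex matrix problems. Martin et al. (2026) study gradient flow after replacing rank-one measurements by Gaussian matrices. Nguyen, Lu and Sen (2026) justify this replacement for approximate message passing. Our Lemma 9 is a statement of the same kind, proved directly in the form we need.

### 1.3 Technical novelties

| Paper | Predictor | Iterations | Conclusion |
|---|---|---|---|
| Pandit et al. (2024) | kernel | no update | exact errors |
| Kaushik et al. (2024) | linear | any fixed number, fresh data | exact errors |
| Zhu et al. (2026) | kernel | first AGOP | subspace recovery |
| This paper | kernel | any fixed number, same data | exact errors and metric |

A learned metric can make individual off-diagonal kernel entries large. We show that the high-degree part of the kernel nevertheless acts as a scalar on almost all coordinates of any vector. The failure probability is small enough for a union bound over all metrics and all vectors.

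It remains to show that the KRR coefficients are delocalized and to find their limit. We represent the limit of the quadratic design by one bounded operator, built from an isometry and a semicircular system. RFM converges to the same algorithm run on this operator, where the analysis reduces to Hilbert space computations.

### 1.4 Preliminaries

**Notation.** Write $\tau=d^{-1}\operatorname{Tr}$. On symmetric $d\times d$ matrices we use $\langle A,B\rangle=\tau(AB)$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. On $\mathbb R^n$ we use $\langle u,v\rangle=u^\top v/n$ and $\|v\|_p=(n^{-1}\sum_i|v_i|^p)^{1/p}$. The operator norm is $\|\cdot\|$. Elsewhere, $|\cdot|$ is the unnormalized Euclidean norm of a vector, matrix or tensor. Constants $c,C>0$ do not depend on $d$. We set

$$q_A(z)=\frac{z^\top Az-\operatorname{Tr}A}{\sqrt{2d}},$$

so that $\|q_A\|_{L^2}=\|A\|_2$ under $N(0,I_d)$.

**Free probability.** Limits of matrices are self-adjoint elements of a von Neumann algebra with a faithful tracial state, also written $\tau$. The spectral distribution of $x$ is $\mu_x$. Matrices converge *in distribution* if the normalized traces of all their noncommutative polynomials converge. A semicircular family is the limit of jointly Gaussian GOE matrices, and it is determined by its covariances. See Mingo and Speicher (2017).

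### 1.5 Organization of the paper

Section 2 states the results. Appendix A collects auxiliary facts and Appendix B proves Theorem 1. Appendices C and D prove Theorem 2. Appendix E proves Theorem 3 and the corollaries.

## 2 Main results

### 2.1 Quadratic approximation for learned metrics

**Assumption 1.** We have $d^2/(2n)\to\alpha\in(0,\infty)$ and $x_i=\Sigma^{1/2}z_i$, where the $z_i\sim N(0,I_d)$ are independent and $\|\Sigma\|,\|\Sigma^{-1}\|\le C$.

**Assumption 2.** The kernel function is $f(u)=\sum_{k\ge0}c_ku^k$, with all $c_k\ge0$, with $c_0,c_1,c_2>0$, and with $f(u)\le Ce^{Cu}$ for $u\ge0$.

Write $f_{>j}(u)=\sum_{k>j}c_ku^k$. Let $Z$ have rows $z_i^\top$, and let $P$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $Z$. A metric $M$ enters through $N=\Sigma^{1/2}M\Sigma^{1/2}$. For $N$ in $\mathcal N_L=\{L^{-1}I\preceq N\preceq LI\}$, put $K(N)=(f(z_i^\top Nz_j/d))_{ij}$ and

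$$K^{(2)}(N)=c_0\mathbf 1\mathbf 1^\top+\frac{c_1}{d}ZNZ^\top+\frac{c_2}{d^2}(ZNZ^\top)^{\odot2}+f_{>2}(\tau N)\,I.$$

**Theorem 1 (Uniform quadratic approximation).** *Fix $L\ge1$. Under Assumptions 1 and 2, with probability tending to one, for all $N\in\mathcal N_L$ and all $v\in\mathbb R^n$,*

$$\big\|P\big(K(N)-K^{(2)}(N)\big)Pv\big\|_2\le C\min\big\{\|v\|_2,\ d^{-1/48}\|v\|_4\big\}.$$

The operator norm of this error need not vanish. For $N=I+(z_1z_2^\top+z_2z_1^\top)/(2d)$, its $(1,2)$ entry tends to $f_{>2}(1/2)$.

### 2.2 Training and generalization errors along the iteration

**Assumption 3.** The labels are $y_i=f_*(x_i)+\varepsilon_i$, where $f_*(\Sigma^{1/2}z)=\ell_*(z)+q_G(z)$. The function $\ell_*$ is affine with bounded $L^2$ norm, $\|G\|\le C$, and $(G,\Sigma)$ converges in distribution to $(g,\varsigma)$. The noise variables are i.i.d. and independent of the inputs. Their law is fixed, with mean zero, variance $\sigma^2\ge0$ and all moments finite.

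**Assumption 4.** The map $\psi:[0,\infty]\to(0,\infty)$ is continuous. Each $\lambda_t\ge0$ is a constant or a continuous function of $\tau(\Sigma M_t)$, and it is positive if $f_{>2}=0$.

The training and generalization errors are

$$\mathcal E_t=\frac1n\sum_i(\hat f_t(x_i)-y_i)^2,\qquad \mathcal R_t=\mathbb E_x(\hat f_t(x)-f_*(x))^2.$$

We now define the limiting recursion, starting from $m_0=1$. At step $t$, let $\nu_t=\varsigma^{1/2}m_t\varsigma^{1/2}$ and $\bar\lambda_t=\lambda_t+f_{>2}(\tau\nu_t)$, with $\lambda_t$ evaluated at $\tau\nu_t$. We call $\bar\lambda_t$ the total ridge. Let $\kappa_t$ be the unique positive solution of

$$\frac1\alpha-\frac{\bar\lambda_t}{c_2\kappa_t}=\iint\frac{uv}{uv+\kappa_t}\,d\mu_{\nu_t}(u)\,d\mu_{\nu_t}(v),\qquad\text{and set}\quad a_t=\frac{\alpha\bar\lambda_t}{c_2\kappa_t}.\tag{3}$$

Let $\mathcal T_t$ be the inverse of the map $x\mapsto x+\kappa_t\nu_t^{-1}x\nu_t^{-1}$. The recursion involves real numbers $b_{tu}$ and a centered semicircular family $(\xi_t)$, free from $(g,\varsigma)$:

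$$\hat g_t=\mathcal T_t\Big(g+\xi_t+\sum_{u<t}b_{tu}(g-\hat g_u+\xi_u)\Big),\tag{4}$$

$$\tau(\xi_t\xi_u)=\alpha C_{tu},\qquad C_{tu}:=\sigma^2+\langle g-\hat g_t,\,g-\hat g_u\rangle\qquad(u\le t),\tag{5}$$

$$a_t\Big(C_{tk}+\sum_{u<t}b_{tu}C_{uk}\Big)=C_{tk}-\tau(\hat g_t\xi_k)\qquad(k<t).\tag{6}$$

Finally, $m_{t+1}=\psi(\varsigma^{-1/2}\hat g_t^2\varsigma^{-1/2})$, divided by its trace if the algorithm is normalized.

Given the past, each step requires solving (3) and finitely many linear equations. The coefficients $b_{tu}$ and the correlations among the $\xi_t$ record the reuse of the data. With $b_{tt}=1$, put $\Theta_t=\sum_{u,k\le t}b_{tu}b_{tk}C_{uk}$.

**Theorem 2 (Exact asymptotics of RFM).** *Under Assumptions 1–4, the recursion has a solution in bounded operators. Its joint distribution and the numbers $\Theta_t$ are unique. For each fixed $t$, the following limits hold in probability.*

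*(a) $\mathcal R_t\to R_t:=\|g-\hat g_t\|_2^2$.*

*(b) $\mathcal E_t\to\big(\alpha\lambda_t/(c_2\kappa_t)\big)^2\,\Theta_t$.*

*(c) $(G,\Sigma,M_1,\dots,M_{t+1})$ converges in distribution to $(g,\varsigma,m_1,\dots,m_{t+1})$.*

*(d) $n^{-1}\operatorname{Tr}(K_t+\lambda_tI)^{-1}\to\alpha/(c_2\kappa_t)$.*

*Parts (a)–(c) also hold for the Gaussian kernel $\exp(-(x-x')^\top M(x-x')/(2d))$, with $f=\exp$ and with $\lambda_t$ replaced by $\lambda_te^{\tau\nu_t}$ in the limit formulas.*

Part (c) gives the spectrum of the learned metric and its alignment with the teacher. Since $K_t$ does not depend on $\lambda_t$, part (d) determines the limiting spectrum of the learned kernel matrix.

**Remark (The first fit).** Let $D_2=\iint(uv)^2(uv+\kappa_0)^{-2}d\mu_\varsigma d\mu_\varsigma$. Then

$$R_0=\frac{\|g-\mathcal T_0g\|_2^2+\alpha D_2\sigma^2}{1-\alpha D_2}.$$

For a Wigner teacher this is the formula of Pandit et al. (2024), with their $\lambda_*=2\kappa_0$. They asked whether an affine part of the teacher leaves the formula unchanged. For Gaussian inputs and our class of kernels, it does.

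**Remark (The cap).** The recursion also produces bounded operators when $L=\infty$ in (2). Over a fixed horizon, the limit therefore does not depend on $L$ once $L$ is large, and the cap then alters only $o(d)$ eigenvalues. Such outliers do occur: a linear part in the teacher gives $\Gamma_t$ an eigenvalue of order $d$.

### 2.3 The long-time limit

**Assumption 5.** We have $\Sigma=I$ and $\sigma^2+\|g\|_2^2>0$. The update is (2) with $s\le1/4$ and no normalization. For $t\ge1$ we take $\lambda_t=\bar\lambda-f_{>2}(\tau M_t)$, where $\bar\lambda>f_{>2}(\sup\psi)$ is fixed.

Define $\omega(u)=u/\psi(u^2)^2$ and $\eta_\kappa=(\mathrm{id}+\kappa\omega)^{-1}$. Let $\pi_\delta$ be the free convolution of $\mu_g$ with the semicircle law of variance $\delta^2$, and put

$$D(\delta,\kappa)=\iint\frac{\eta_\kappa(u)-\eta_\kappa(v)}{u-v}\,d\pi_\delta(u)\,d\pi_\delta(v),$$

$$R(\delta,\kappa)=\int(\eta_\kappa(u)-u)^2\,d\pi_\delta(u)+\delta^2\big(2D(\delta,\kappa)-1\big).$$

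**Theorem 3 (Limit of the iteration).** *Under Assumptions 1–5, the system*

$$\delta^2=\alpha\big(\sigma^2+R(\delta,\kappa)\big),\qquad\frac1\alpha-\frac{\bar\lambda}{c_2\kappa}=D(\delta,\kappa)\tag{7}$$

*has a unique positive solution. As $t\to\infty$, the iterate $\hat g_t$ converges geometrically in $\|\cdot\|_2$ to $\hat g_\infty=\eta_\kappa(g+\xi)$, where $\xi$ is semicircular of variance $\delta^2$ and free from $g$. In particular,*

$$R_t\to R_\infty=\delta^2/\alpha-\sigma^2,\qquad m_t\to m_\infty=\psi(\hat g_\infty^2).$$

The proof identifies $\hat g_\infty$ as a least-squares estimator with a spectral penalty. For $s=1/4$ and below the cap, this penalty is a smoothed nuclear norm. The nuclear norm is the penalty that weight decay induces in a wide quadratic network (Erba et al., 2025).

**Corollary 4 (Separation from fixed kernels).** *Let Assumptions 1–3 hold with $\Sigma=I$, $\sigma>0$, $\operatorname{rank}G\le\rho d$ and $6\alpha\rho<1$. For every $\iota>0$, there are parameters satisfying Assumption 5 with $s=1/4$ for which*

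$$R_\infty\le\sigma^2\frac{6\alpha\rho}{1-6\alpha\rho}+\iota.$$

*If $G$ is traceless, $\|G\|_2=1$ and $G$ is uniformly rotated, then KRR with any kernel independent of $G$ has expected generalization error at least $1-1/\alpha-o(1)$.*

For example, at $n=30\rho d^2$ the two bounds are $\sigma^2/9+\iota$ and $1-60\rho$.

### 2.4 Generalized cross-validation estimators

Let $\mathrm{GCV}_t=n\,y^\top(K_t+\lambda_tI)^{-2}y\,/\,(\operatorname{Tr}(K_t+\lambda_tI)^{-1})^2$. It is meant to estimate the prediction error $\sigma^2+\mathcal R_t$.

**Corollary 5.** *Under Assumptions 1–4, $\mathrm{GCV}_t\to\Theta_t$ in probability, and $\Theta_0=\sigma^2+R_0$. Under Assumption 5 as well,*

$$\lim_{t\to\infty}\Theta_t\le\sigma^2+R_\infty,$$

*with equality if and only if $m_\infty$ is a multiple of the identity.*

Thus GCV is consistent for the first fit. At convergence it underestimates the error whenever a nontrivial metric has been learned.

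## 3 Conclusion

In the quadratic regime, a kernel machine that learns its own metric has an exact asymptotic description. It solves a sequence of matrix denoising problems with correlated semicircular noise.

Our proofs require Gaussian inputs, a quadratic teacher, and a floor and cap on the metric. They do not cover the Laplace kernel. For the commonly used exponents $s=1/2$ and $s=1$, Theorem 2 gives every iterate, but the behavior of the recursion as $t\to\infty$ remains open.

## Appendix A. Additional definitions and lemmas

Let $\phi_i=\sqrt{d/2}\,(z_iz_i^\top-I)$. The quadratic design and its adjoint are

$$(\Phi A)_i=\tau(\phi_iA)=q_A(z_i),\qquad\Phi^*v=\frac1n\sum_iv_i\phi_i.$$

The Hermite tensors $H_k=H_k(z)$ satisfy $\mathbb E(H_k\cdot T)^2\le k!\,|T|^2$ and

$$z^{\otimes2}=H_2+I,\quad z^{\otimes3}=H_3+3\operatorname{sym}(I\otimes z),\quad z^{\otimes4}=H_4+6\operatorname{sym}(I\otimes H_2)+3\operatorname{sym}(I\otimes I).\tag{8}$$

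Let $F_k$ and $Y_k$ be the $n\times d^k$ matrices with rows $d^{-k/2}z_i^{\otimes k}$ and $d^{-k/2}H_k(z_i)$. Then

$$K(N)=\sum_kc_kF_kN^{\otimes k}F_k^\top,\qquad Y_2N^{\otimes2}Y_2^\top v=\frac{2n}{d^2}\,\Phi\big(N(\Phi^*v)N\big).\tag{9}$$

**Lemma 6.** *The following event $\mathcal G$ has probability tending to one.*

*(i) $d/2\le|z_i|^2\le2d$ for all $i$, and $\|n^{-1}[\mathbf 1,Z]^\top[\mathbf 1,Z]-I\|\le Cd^{-1/2}$.*

*(ii) $\|\Phi\|\le C$.*

*(iii) $2^{2-k}I\preceq F_kF_k^\top\preceq C2^kI$ for all $k\ge3$.*

*(iv) For $k=2,3,4$, we have $\|Y_k\|\le C$ and $\|P(F_k-Y_k)\|\le Cd^{-1/2}$, and each row of $F_k-Y_k$ has length at most $Cd^{-1/2}$.*

*Proof.* Part (i) is standard.

For (ii) we use Theorem 1 of Adamczak et al. (2011). It concerns $n\ge p$ independent isotropic vectors in $\mathbb R^p$ with uniformly subexponential marginals, whose lengths are all at most $C\sqrt p$ with probability at least $1-e^{-\sqrt p}$. Their sample covariance is then within $C'\sqrt{p/n}$ of $I$ with probability at least $1-2e^{-c\sqrt p}$. The $\phi_i$ satisfy these hypotheses with $p=d(d+1)/2$. If $n<p$, first add samples.

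Theorem 1 of Pandit et al. (2024), applied to $f(u)=u^3$ and $\Sigma=I$, states that $\|F_3F_3^\top-I-3d^{-2}ZZ^\top\|\le Cd^{-1/12}$ with probability $1-O(d^{-1/2})$. This gives (iii) for $k=3$. The Schur product theorem and (i) extend it to all $k$.

For (iv), use (8). The bound on $Y_2$ follows from (9), and $F_2-Y_2$ has identical rows. The columns of $F_3-Y_3$ lie in the span of those of $Z$, and its norm is at most $3\|Z\|/d\le C$. The matrix $F_4-Y_4$ is the sum of a matrix of norm at most $6d^{-1/2}\|Y_2\|$ and a matrix with identical rows and norm at most $3\sqrt n/d$. The row bounds follow from (i). ∎

On $\mathcal G$, for large $d$,

$$\|(I-P)v\|_2^2\le2\big(\langle\mathbf 1,v\rangle^2+|Z^\top v|^2/n^2\big).\tag{10}$$

**Lemma 7** (Connes, 1976). *For self-adjoint $x,x'\in L^2(\tau)$, there is a coupling $\pi$ of $\mu_x$ and $\mu_{x'}$ such that $\tau(\chi(x)\chi'(x'))=\int\chi(u)\chi'(u')\,d\pi$ for all Borel functions $\chi,\chi'$ of at most linear growth.*

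Consequently,

$$\langle\chi(x)-\chi(x'),\chi'(x)-\chi'(x')\rangle=\int(\chi(u)-\chi(u'))(\chi'(u)-\chi'(u'))\,d\pi.$$

Scalar Lipschitz and monotonicity bounds therefore carry over to $\|\cdot\|_2$.

## Appendix B. Proof of Theorem 1

Define

$$W_N=\sum_{k=3,4}c_kY_kN^{\otimes k}Y_k^\top+\big(f_{>4}(z_i^\top Nz_j/d)\big)_{ij},\qquad Q_N=c_2Y_2N^{\otimes2}Y_2^\top.$$

On $\mathcal G$, uniformly over $N\in\mathcal N_L$,

$$\|W_N\|+\|Q_N\|\le C,\qquad\|P(K(N)-Q_N-W_N)P\|\le Cd^{-1/2}.\tag{11}$$

**Lemma 8.** *With probability tending to one, $\|(W_N-f_{>2}(\tau N)I)v\|_2\le Cd^{-1/48}\|v\|_4$ for all $N\in\mathcal N_L$ and all $v$.*

*Proof.* **Step 1: Diagonal terms.** Let $\theta_i=z_i^\top Nz_i/d\in[0,2L]$. By Lemma 6(iv), $(W_N)_{ii}=f_{>2}(\theta_i)+O(d^{-1/2})$. Also,

$$\theta-(\tau N)\mathbf 1=\sqrt{2/d}\;\Phi N.\tag{12}$$

So the diagonal of $W_N-f_{>2}(\tau N)I$ contributes at most $Cd^{-1/2}\|v\|_\infty$.

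**Step 2: A fixed metric and vector.** Let $E_N$ be the off-diagonal part of $W_N$. Fix $N$ and $v$ with $\|v\|_2\le1$, and set $U_i=\sum_{j<i}(E_N)_{ij}v_j$.

Let $\mathcal G_i\supset\mathcal G$ be the event that $|z_j|^2\le2d$ for $j<i$ and that the first $i-1$ rows of $Y_3$ and $Y_4$ obey the norm bound of Lemma 6(iv). Condition on $z_1,\dots,z_{i-1}$ and suppose that $\mathcal G_i$ holds.

The terms $k=3,4$ of $U_i$ form a Gaussian polynomial in $z_i$ of degree at most four. Its second moment is at most $Cd^{-3}|v|^2\le C/d$. By hypercontractivity, it exceeds $d^{-1/4}$ in absolute value with probability at most $Ce^{-cd^{1/8}}$.

Outside probability $2ne^{-cd^{1/10}}$, we have $|z_i^\top Nz_j|/d\le d^{-9/20}$ for all $j<i$. The term involving $f_{>4}$ is then at most $Cnd^{-9/4}\le Cd^{-1/4}$.

Hence, on $\mathcal G_i$, the conditional probability that $|U_i|>Cd^{-1/4}$ is at most $e^{-cd^{1/10}}$. Successive conditioning and a union bound over index sets give

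$$\mathbb P\big(\mathcal G\text{ holds and }\#\{i:|U_i|>Cd^{-1/4}\}\ge nd^{-1/12}\big)\le2^ne^{-cnd^{1/60}}.$$

The sums over $j>i$ obey the same bound. Thus $|(E_Nv)_i|\le Cd^{-1/4}$ outside a fraction $2d^{-1/12}$ of the indices. Since $\|E_N\|\le C$, the Cauchy–Schwarz inequality on the exceptional indices gives

$$\|E_Nv\|_1\le Cd^{-1/24}.\tag{13}$$

**Step 3: Uniformity.** On $\mathcal G$ we have $\|E_N-E_{N'}\|\le Cn\|N-N'\|$. A $d^{-3}$-net of the pairs $(N,v)$ has at most $e^{Cd^2\log d}$ points. So (13) holds for all pairs with probability tending to one.

Since $E_N$ is symmetric, duality gives $\|E_Nv\|_2\le Cd^{-1/24}\|v\|_\infty$ for every $v$. Now split $v$ according to whether $|v_i|\le d^{1/48}\|v\|_4$. Apply this bound and Step 1 to the small entries. The large entries have $\|\cdot\|_2$ norm at most $d^{-1/48}\|v\|_4$, and (11) handles them. ∎

**Proof of Theorem 1.** For a unit vector $u$ we have $(u^\top z_i)^2=1+\sqrt{2d}\,\Phi(uu^\top)_i$, so $\|Zu\|_4\le C$ on $\mathcal G$. Hence $\|(I-P)v\|_4\le C\|v\|_2$ and $\|Pv\|_4\le C\|v\|_4$. Since $PK^{(2)}(N)P=P(Q_N+f_{>2}(\tau N)I)P$, the theorem follows from (11) and Lemma 8. ∎

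## Appendix C. The limit of the quadratic design

### C.1 The limiting operator

Let $\mathcal H$ be a separable, infinite-dimensional real Hilbert space. Let $(S(h))_{h\in\mathcal H}$ be a semicircular system, free from $(g,\varsigma)$, with $\tau(S(h)S(h'))=\langle h,h'\rangle$. Let $\mathcal L$ be the self-adjoint part of the $L^2$ space of the algebra generated by all these elements. Then $S:\mathcal H\to\mathcal L$ is a linear isometry.

Fix orthogonal vectors $\mathsf e,\mathsf z\in\mathcal H$ of norms $\sigma$ and $1$. Since $\mathcal L$ is separable, there is a linear isometry $V:\mathcal L\to\mathcal H$ with range orthogonal to both. Define

$$\varphi=V+\sqrt\alpha\,S^*.$$

Related operator descriptions of Gaussian matrices appear in Yang (2020) and Chizat et al. (2024).

Let $\zeta\sim N(0,I_n)$ be independent of everything else. We define *expressions* recursively.

- Vector expressions are linear combinations of $\varepsilon$, $\zeta$ and terms $\Phi A$, where $A$ is a matrix expression.
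- Matrix expressions are symmetric noncommutative polynomials in $G$, $\Sigma$ and terms $\Phi^*h$, where $h$ is a vector expression.

All coefficients are real and independent of $d$. The limit of an expression, marked by the subscript $\infty$, is obtained by replacing $(\varepsilon,\zeta,G,\Sigma,\Phi)$ with $(\mathsf e,\mathsf z,g,\varsigma,\varphi)$.

**Lemma 9.** *For all expressions, in probability,*

$$\tau(A)\to\tau(A_\infty),\qquad\langle h,h'\rangle\to\langle h_\infty,h'_\infty\rangle,\qquad\langle\mathbf 1,h\rangle\to0.$$

*Moreover, $\mathbb E\|h\|_4^4=O(1)$.*

*Proof.* **Step 1: Replacement by a Gaussian design.** Each quantity in the lemma is a linear combination of sums indexed by bipartite trees. A *sample vertex* carries an index $i$, averaged over $[n]$, and a monomial in $\varepsilon_i,\zeta_i$. A *trace vertex* carries the normalized trace of a word in $G$, $\Sigma$ and one factor $\phi_i$ for each adjacent sample vertex. Products of these quantities correspond to forests.

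Take a forest with $j$ components, $v$ trace vertices, $w$ sample vertices and $e=v+w-j$ edges. Its normalization is of order $d^{-v-2w+e/2}$.

Wick's formula pairs the $2e$ copies of the vectors $z_i$, with no pair inside a single factor $z_iz_i^\top-I$. A pairing arranges the $e$ factors into $c$ cycles of length at least two, and the sample index is constant along each cycle.

Join each trace vertex to the cycles of its factors. This gives a ribbon graph, possibly non-orientable, with $v+c$ vertices and $e$ edges. Say it has $k_1$ components and $F$ boundary loops. Summing over coordinates produces one trace of a word in $G,\Sigma$ per loop, hence a factor $O(d^F)$. Euler's formula gives

$$F\le2k_1+e-v-c.$$

Likewise join each sample vertex to the cycles of its factors, obtaining $k_2$ components. Summing over sample indices gives a factor $O(d^{2k_2})$.

Finally, consider the graph whose vertices are these $k_1+k_2$ components and whose edges are the $c$ cycles. Every edge of the forest maps to an edge of this graph, so the graph has at most $j$ components. Therefore $k_1+k_2\le c+j$. The total exponent of $d$ is

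$$-v-2w+e/2+F+2k_2\le c-e/2.$$

This is at most $0$, and at most $-1/2$ unless all cycles have length two. The pairings with only two-cycles are exactly the Wick expansion for Gaussian matrices $\phi_i$ of the same covariance.

All moments of our quantities are thus bounded in both models and differ by $O(d^{-1/2})$. It suffices to prove the limits for the Gaussian design.

**Step 2: The Gaussian design.** We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Call each application of $\Phi$ or $\Phi^*$ a query, and induct on the queries. Let $\mathsf F\subset\mathcal L$ and $\mathsf E\subset\mathcal H$ be spanned by the limits of the past arguments of $\Phi$ and $\Phi^*$. Along with the stated convergence, we maintain two properties:

- All matrix limits obtained so far are polynomials in $g$, $\varsigma$ and $S(\mathsf E)$.
- All vector limits obtained so far lie in $\operatorname{span}(\mathsf e,\mathsf z)+V\mathsf F$.

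By linearity, we may assume that the limit of a new argument is orthogonal to $\mathsf F$, respectively $\mathsf E$. If that limit is zero, replace the output by zero. This changes later expressions by $o_P(1)$ in $\|\cdot\|_2$, by $\|\Phi\|=O_P(1)$, Hölder's inequality and the moment bounds of Step 1. So we may also assume that the Gram matrices of past arguments have invertible limits.

Let $\Pi_{\mathsf F}$ and $\Pi_{\mathsf E}$ project onto the spans of the past arguments. Given the past, $\Pi_{\mathsf E}^\perp\Phi\Pi_{\mathsf F}^\perp$ has the law of $\Pi_{\mathsf E}^\perp\tilde\Phi\Pi_{\mathsf F}^\perp$, where $\tilde\Phi$ is an independent copy of $\Phi$.

For a matrix argument $A$, we get $\Phi A=\Pi_{\mathsf E}\Phi A+\tilde\Phi A+o_P(1)$. The first term is a combination of past arguments $h_k$. Its coefficients are determined by the convergent quantities $\langle\Phi^*h_k,A\rangle$. The second term has norm tending to $\|A_\infty\|_2$, and it is asymptotically orthogonal to $\mathbf 1$ and to all earlier vectors. This matches $\varphi A_\infty$, because $S^*A_\infty\in\mathsf E$ and $VA_\infty$ is orthogonal to all earlier vector limits.

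For a vector argument $h$, we similarly get $\Phi^*h=\Pi_{\mathsf F}\Phi^*h+\tilde\Phi^*h+o_P(1)$. The second term is an independent GOE matrix with limiting variance $\alpha\|h_\infty\|^2$. By Voiculescu's theorem it is asymptotically free from the earlier matrices. (The Wick proof of that theorem needs only convergence of their moments.) The error is negligible in traces by Hölder's inequality. This matches $\varphi^*h_\infty$, because $V^*h_\infty\in\mathsf F$ and $S(h_\infty)$ is free from all earlier matrix limits.

Both properties are preserved, which completes the induction. ∎

### C.2 Passing beyond polynomials

For a random matrix $A$ and $x\in\mathcal L$, write $A\rightsquigarrow x$ if for every $\iota>0$ some expression $B$ satisfies

$$\|x-B_\infty\|_2\le\iota\qquad\text{and}\qquad\mathbb P(\|A-B\|_2>\iota)\to0.$$

We use the same notation for vectors.

**Lemma 10.** *(a) The relation $\rightsquigarrow$ implies convergence of inner products. It is preserved by $o_P(1)$ perturbations, by linear combinations with convergent coefficients, and by $\Phi$ and $\Phi^*$.*

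*(b) If $A\rightsquigarrow x$ and $\chi$ is bounded and continuous, then $\chi(A)\rightsquigarrow\chi(x)$.*

*(c) If $A\rightsquigarrow x$, $N\rightsquigarrow\nu$ and $\|N\|\le L$, then $NAN\rightsquigarrow\nu x\nu$. Uniformly bounded matrices that converge in the sense of $\rightsquigarrow$ also converge jointly in distribution.*

*(d) If a vector $h$ converges in the sense of $\rightsquigarrow$, then $\|(I-P)h\|_2$ and $\sup_{N\in\mathcal N_L}\|(W_N-f_{>2}(\tau N)I)h\|_2$ are $o_P(1)$.*

*Proof.* Part (a) follows from Lemmas 6(ii) and 9.

For (b), tightness of the spectra lets us take $\chi$ Lipschitz, and Lemma 7 then lets us take $A$ to be an expression. Its spectral distribution converges, with all moments, to a compactly supported law. Choose a polynomial close to $\chi$ on that support. It approximates $\chi(A)$ in any prescribed norm $\|\cdot\|_p$ with $p<\infty$.

For (c), apply this argument to the clipping map onto $[-L,L]$. It shows that a bounded $N$ can be approximated by expressions in any $\|\cdot\|_p$. Approximate $A$ first, then approximate $N$ in $\|\cdot\|_6$, and use Hölder's inequality. The second claim follows in the same way.

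For (d), it suffices by (11) to treat expressions. The second bound follows from Lemmas 8 and 9. An expression is unchanged by each sign flip $z_i\mapsto-z_i$, so

$$\mathbb E|Z^\top h|^2=\sum_i\mathbb E\,h_i^2|z_i|^2=O(nd).$$

The first bound now follows from (10). ∎

## Appendix D. Proof of Theorem 2

### D.1 One fit with a data-dependent metric

**Lemma 11.** *Let $N\in\mathcal N_L$ be random with $N\rightsquigarrow\nu$, and let $\lambda$ be as in Assumption 4. Let $y=\ell_*(Z)+y_0$ with $y_0\rightsquigarrow\mathsf y$. Put $\bar\lambda=\lambda+f_{>2}(\tau\nu)$ and $\gamma=c_2/(\alpha\bar\lambda)$. Let $(\hat g,r)$ be the unique solution of the ridge equations*

$$r=\mathsf y-\varphi\hat g,\qquad\hat g=\gamma\,\nu(\varphi^*r)\nu.\tag{14}$$

*Then $w=(K(N)+\lambda I)^{-1}y\rightsquigarrow r/\bar\lambda$. There is a matrix $\hat G\rightsquigarrow\hat g$ such that the KRR predictor equals $\ell_*+q_{\hat G}+o_P(1)$ in $L^2$. Its AGOP satisfies $\psi(\Gamma)\rightsquigarrow\psi(\varsigma^{-1/2}\hat g^2\varsigma^{-1/2})$.*

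*Proof.* We work on $\mathcal G$ and view the predictor $\hat f$ as a function of $z$.

**Step 1: A priori bounds.** We have $K(N)+\lambda I\succeq cI$, by Lemma 6(iii) if $f_{>2}\ne0$ and by Assumption 4 otherwise. So $\|w\|_2=O_P(1)$ and $w^\top K(N)w=O_P(n)$. Since $K(N)\succeq c_0\mathbf 1\mathbf 1^\top+c_1ZZ^\top/(Ld)$, inequality (10) gives

$$|\mathbf 1^\top w|=O_P(d),\qquad\|(I-P)w\|_2=O_P(d^{-1/2}).$$

Put $T_k=N^{\otimes k}F_k^\top w$. These bounds and Lemma 6 imply

$$|T_k|=O_P(d),\qquad|T_k-N^{\otimes k}Y_k^\top w|=O_P(d^{1/2})\qquad(k=2,3,4).\tag{15}$$

**Step 2: Decomposition of the predictor.** Set $\hat G=(2nc_2/d^2)N(\Phi^*w)N$, so that $\Phi\hat G=Q_Nw$. Insert (8) into $\hat f(z)=\sum_kc_kd^{-k/2}z^{\otimes k}\cdot T_k$. This gives

$$\hat f=\ell+q_{\hat G+\Delta}+p,\qquad p(z)=\sum_{k=3,4}c_kd^{-k/2}H_k(z)\cdot T_k+\sum_jw_jf_{>4}(z^\top Nz_j/d),$$

where $\ell$ is affine. By (15), $\|\Delta\|_2=O_P(d^{-1/2})$.

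Each function $f_{>4}(z^\top Nz_j/d)$ has $L^2$ norm $O(d^{-5/2})$, so $\|p\|_{L^2}=O_P(d^{-1/2})$. On the training set, (15) gives $p(Z)=W_Nw+o_P(1)$. The equation $\hat f(Z)+\lambda w=y$ therefore becomes

$$(Q_N+W_N+\lambda I)w=y_0+(\ell_*-\ell)(Z)+o_P(1).\tag{16}$$

**Step 3: Comparison.** Let $w^\circ=(Q_N+(\lambda+f_{>2}(\tau N))I)^{-1}y_0$. Approximate $u\mapsto(u+\bar\lambda)^{-1}$ by polynomials on $[0,C]$. Then (9) and Lemma 10(a,c) give $w^\circ\rightsquigarrow r/\bar\lambda$. By Lemma 10(d),

$$(Q_N+W_N+\lambda I)w^\circ=y_0+o_P(1),\qquad(I-P)w^\circ=o_P(1).$$

Subtract the first identity from (16), apply $P$, and use (11). The result is

$$P(K(N)+\lambda I)P(w-w^\circ)=o_P(1).$$

Hence $w-w^\circ=o_P(1)$, and so $\hat G\rightsquigarrow\hat g$. Equation (16) now gives $(\ell-\ell_*)(Z)=o_P(1)$. By Lemma 6(i), $\ell-\ell_*\to0$ in $L^2$.

**Step 4: Gradients.** View $T_k$ as a $d^{k-1}\times d$ matrix. The gradients at the training points are the rows of

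$$\sum_{k\ge1}kc_kd^{-1/2}F_{k-1}T_k.$$

By Lemma 6(iii), and since $f$ is entire, the terms $k\ge4$ have total Euclidean norm $O_P(d^{1/2})$. The same bound holds for $k=3$ after removing the identical rows that come from $F_2-Y_2$. Using (15) for $k=2$, we obtain

$$\frac1n\sum_i\Big|\nabla\hat f(z_i)-\nabla\ell-\sqrt{2/d}\,\hat Gz_i\Big|^2=O_P(1/d).\tag{17}$$

Thus $\Gamma$ differs by rank at most two from a positive semidefinite $\Gamma'$ with $\|\Gamma'-\Sigma^{-1/2}\hat G^2\Sigma^{-1/2}\|_1=o_P(1)$. In turn, $\Sigma^{-1/2}\hat G^2\Sigma^{-1/2}$ is approximated in $\|\cdot\|_1$ by expressions $\chi(\Sigma)B^2\chi(\Sigma)$ with $\chi$ a polynomial.

For positive semidefinite $A,A'$,

$$\|(I+A)^{-1}-(I+A')^{-1}\|_2^2\le\min\{\|A-A'\|_1,\ \operatorname{rank}(A-A')/d\}.$$

Lemma 10(b) now gives $(I+\Gamma)^{-1}\rightsquigarrow(1+\varsigma^{-1/2}\hat g^2\varsigma^{-1/2})^{-1}$. Apply it once more to $u\mapsto\psi(1/u-1)$, which is continuous on $[0,1]$. ∎

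Take $\mathsf y=\mathsf e+\varphi g=\mathsf e+Vg$ and apply Lemma 11 inductively. It shows that RFM converges to the iteration in which $(\hat g_t,r_t)$ solves (14) with $\nu=\nu_t$.

### D.2 Reduction to the recursion

Define

$$e_t=\mathsf e+V(g-\hat g_t),\qquad\xi_t=\sqrt\alpha\,S(e_t).$$

Then $\langle e_t,e_u\rangle=C_{tu}$, which is (5). Moreover,

$$\varphi^*e_t=g-\hat g_t+\xi_t,\qquad r_t=e_t-\sqrt\alpha\,S^*\hat g_t.\tag{18}$$

Fix $t$ and drop this index. Let $\mathsf E=\operatorname{span}(e_u:u<t)$, and let $\Pi$ project onto $\mathsf E^\perp$. By induction, $\nu$ and all earlier $\hat g_u$ lie in the von Neumann algebra $\mathcal A$ generated by $g$, $\varsigma$ and $S(\mathsf E)$. Put

$$D_k=\iint\Big(\frac{uv}{uv+\kappa}\Big)^k d\mu_\nu(u)\,d\mu_\nu(v).$$

By (3), we have $a=1/(\gamma\kappa)=1-\alpha D_1$ and $\alpha D_2\le\alpha D_1<1$.

For $h\perp\mathsf E$, the element $S(h)$ is free from $\mathcal A$. Hence $\nu^jS(h)\nu^j$ is orthogonal to $\mathcal A$, and $S^*(\nu^jS(h)\nu^j)=\tau(\nu^j)^2h$. The map $\mathcal T$ is a continuous function of the positive operator $x\mapsto\nu x\nu$. Therefore

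$$S^*\mathcal T^kS\,\Pi=D_k\Pi,\qquad\Pi S^*\mathcal Tx=0\quad\text{for self-adjoint }x\in\mathcal A.\tag{19}$$

**Existence.** Write $r/a-e=h+h'$ with $h\in\mathsf E$ and $h'\perp\mathsf E$. The second equation in (14) becomes

$$\hat g=\mathcal T\big(g+\sqrt\alpha\,S(r/a)+V^*h+V^*h'\big).$$

Apply $\sqrt\alpha\,\Pi S^*$, and note that $V^*h\in\mathcal A$. By (18) and (19),

$$\Pi(e-r)=(1-a)\Pi r/a+\sqrt\alpha\,\Pi S^*\mathcal TV^*h'.$$

Equivalently, $h'=-\sqrt\alpha\,\Pi S^*\mathcal TV^*h'$. Since $\|\Pi S^*\mathcal T\|^2=D_2$ and $\alpha D_2<1$, we conclude that $h'=0$. Writing $h=\sum_{u<t}b_{tu}e_u$, we have

$$r_t=a_t\Big(e_t+\sum_{u<t}b_{tu}e_u\Big).\tag{20}$$

Substitution gives (4), and pairing (18) with $e_k$ gives (6). The formula

$$\mathcal Tx=\int_0^\infty e^{-u\nu}\,\nu x\,e^{-u\kappa\nu^{-1}}du$$

shows that $\hat g_t$ is bounded and belongs to the algebra of the next step.

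**Uniqueness.** Given the past, take any solution of (4)–(6). It is described by $h=\sum_ub_{tu}e_u$, a vector $e^\circ\in\mathsf E$ and a number $\varrho\ge0$, as follows. For any $e'\perp\mathsf E$ of norm $\varrho$, it is realized by $\xi_t=\sqrt\alpha\,S(e^\circ+e')$ and

$$\hat g(e')=\mathcal T\big(g+\sqrt\alpha\,S(e^\circ+e')+\varphi^*h\big).$$

Set $\Psi(e')=\mathsf e+V(g-\hat g(e'))$. By (19) and by (5) for $u<t$, we have $(1-\Pi)\Psi(e')=e^\circ$ for every $e'\perp\mathsf E$. The map $\Pi\Psi$ is a contraction of $\mathsf E^\perp$ with constant $\sqrt{\alpha D_2}$. Its fixed point satisfies $\Psi(e')=e^\circ+e'$, and so

$$\|e^\circ\|^2+\|e'\|^2=\sigma^2+\|g-\hat g(0)\|_2^2+\alpha D_2\|e'\|^2.$$

This is the equation that (5) with $u=t$ imposes on $\varrho^2$. Hence $\|e'\|=\varrho$.

Put $r=a(e^\circ+e'+h)$. The first equation of (14) holds on $\mathsf E$ by (6), and on $\mathsf E^\perp$ by (19). The second holds by (4). Our solution therefore has the distribution of the unique solution of (14), and $\Theta_t=\|r_t\|^2/a_t^2$.

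### D.3 Putting the parts together

Parts (a) and (c) follow from Lemmas 10 and 11. Part (b) follows from $\mathcal E_t=\lambda_t^2\|w\|_2^2$ and (20).

For (d), the normalized trace equals $\langle\zeta,(K_t+\lambda_tI)^{-1}\zeta\rangle+o_P(1)$, because $\zeta$ is independent of $K_t$. Apply Lemma 11 with the metric of step $t$ and with labels $\zeta$. The existence argument above applies with $(\mathsf e,g)$ replaced by $(\mathsf z,0)$ in this one fit, and with $\mathsf E$ unchanged. It gives $\Pi r=a_t\Pi(\mathsf z-V\hat g)$. Since $\mathsf z\perp\mathsf E$, the limit is $\langle\mathsf z,r\rangle/\bar\lambda_t=a_t/\bar\lambda_t$, as claimed.

**The Gaussian kernel.** Let $\theta(z)=z^\top Nz/d$. The Gaussian-kernel predictor is $e^{-(\theta-\tau N)/2}\hat f$. Here $\hat f$ is the fit with $f=\exp$, labels $e^{(\theta_i-\tau N)/2}y_i$ and ridge matrix $\lambda\operatorname{diag}(e^{\theta_i})$.

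By (12), these labels equal $y+o_P(1)$. The ridge matrix is bounded and at least $\lambda I$, and it acts on expressions as $\lambda e^{\tau N}$ up to $o_P(1)$. The proof of Lemma 11 therefore applies to $\hat f$.

The prefactor is bounded. It tends to one in mean square, both on the sample and in the population, and its gradient on the sample is $O(d^{-1/2})$. Up to $o_P(1)$, the function $\hat f$ has a bounded fourth moment. So do its gradients on the sample, by (17), Lemma 6(ii) and $\|\hat G^2\|_2\le\sqrt d\,\|\hat G\|_2^2$. Hence the prefactor changes none of the limits. ∎

## Appendix E. The analysis of the long-time limit

### E.1 Proof of Theorem 3

Since $s\le1/4$, we have $c\le\omega'\le C$ almost everywhere. Put $\Omega(u)=2\int_0^u\omega$ and $\gamma=c_2/(\alpha\bar\lambda)$, and define on $\mathcal L$

$$J(x)=\|\mathsf y-\varphi x\|^2+\gamma^{-1}\tau(\Omega(x)).$$

By Lemma 7, $J$ is strongly convex, with gradient $2\gamma^{-1}\omega(x)-2\varphi^*(\mathsf y-\varphi x)$.

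**Step 1: RFM minimizes $J$.** For $v$ in the range of $\psi$, let $\Xi(v)=\sup_u\{\Omega(u)-u^2/v^2\}$. The function $u\mapsto\Omega(\sqrt u)$ has nonincreasing derivative $\psi(u)^{-2}$. So the supremum is attained wherever $\psi(u^2)=v$.

Let $m=m_{t+1}=\psi(\hat g_t^2)$, and write a bounded $x$ as $m^{1/2}Bm^{1/2}$. Denote decreasing singular value functions by $\mathsf s_u(\cdot)$. Horn's inequality says that $\mathsf s(x)$ is weakly log-majorized by $\mathsf s(m)\mathsf s(B)$; see Fack and Kosaki (1986, Theorem 4.2). Since $u\mapsto\Omega(e^u)$ is convex and increasing,

$$\tau(\Omega(x))\le\int_0^1\Omega\big(\mathsf s_u(m)\mathsf s_u(B)\big)\,du\le\|B\|_2^2+\tau(\Xi(m)).$$

Therefore

$$J(x)\le J_t(x):=\|\mathsf y-\varphi x\|^2+\gamma^{-1}\big[\tau(m^{-1}xm^{-1}x)+\tau(\Xi(m))\big].$$

The two functions have the same value and gradient at $\hat g_t$. By (14), $\hat g_{t+1}$ minimizes $J_t$, whose Hessian is bounded uniformly in $t$. It follows that

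$$J(\hat g_{t+1})\le J(\hat g_t)-c\|\nabla J(\hat g_t)\|_2^2.$$

Strong convexity now gives geometric convergence to the minimizer $\hat g_\infty$ of $J$.

**Step 2: System (7) has a solution.** Let $\xi$ be semicircular of variance $\delta^2$ and free from $g$. Free integration by parts gives

$$\tau(\xi\,\eta_\kappa(g+\xi))=\delta^2D(\delta,\kappa).\tag{21}$$

The formula extends from polynomials to Lipschitz functions because $\pi_\delta$ has no atoms (Biane, 1997). Expanding the square shows that $R(\delta,\kappa)=\|\eta_\kappa(g+\xi)-g\|_2^2$. Since $0\le\eta_\kappa'\le(1+c\kappa)^{-1}$, Lemma 7 gives

$$\|\eta_\kappa(x)-\eta_\kappa(x')\|_2^2\le\langle\eta_\kappa(x)-\eta_\kappa(x'),\,x-x'\rangle.\tag{22}$$

In particular, $R\le\delta^2D+2\delta\|g\|_2+\|g\|_2^2$. Consider the continuous functions

$$U_1=1-\alpha D-\frac1{\gamma\kappa},\qquad U_2=\delta^2\Big(\alpha D+\frac1{\gamma\kappa}\Big)-\alpha(\sigma^2+R).$$

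For every $\delta$, the function $U_1$ is negative at $\kappa=1/\gamma$ and positive at a fixed large $\bar\kappa$. Uniformly over $\kappa\in[1/\gamma,\bar\kappa]$, the function $U_2$ is positive for large $\delta$. It is negative for small $\delta$, because $\sigma^2+\|\eta_\kappa(g)-g\|_2^2$ is bounded below. By the Poincaré–Miranda theorem the two functions have a common zero, and this zero solves (7).

**Step 3: Identification.** Take any solution of (7). On the sphere $\{e\in\mathcal H:\alpha\|e\|^2=\delta^2\}$, define $x(e)=\eta_\kappa(g+\sqrt\alpha\,S(e))$. Freeness and (21) give $S^*x(e)=\sqrt\alpha\,De$.

The map $e\mapsto\mathsf e+V(g-x(e))$ preserves the sphere, by the first equation of (7). By (22),

$$\|x(e)-x(e')\|_2^2\le\alpha D\|e-e'\|^2,$$

and $\alpha D<1$. So the map has a fixed point $e$. There,

$$\mathsf y-\varphi x(e)=(1-\alpha D)e=\frac{e}{\gamma\kappa},\qquad\varphi^*e=g-x(e)+\sqrt\alpha\,S(e)=\kappa\,\omega(x(e)).\tag{23}$$

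Thus $\nabla J(x(e))=0$ and $x(e)=\hat g_\infty$. The minimizer determines $\delta$ through (7), and then $\kappa$ through (23). The solution of (7) is therefore unique. ∎

### E.2 Proof of Corollary 4

First replace $\eta_\kappa$ by soft thresholding at $\kappa=2\delta$. We use the standard subgradient bound (Chandrasekaran and Jordan, 2013). Let $p$ project onto $\ker g$, so that $\tau(p)\ge1-\rho$. Since $\|\xi\|=2\delta$, soft thresholding maps $g+2\delta\operatorname{sign}(g)+p\xi p$ to $g$. It is 1-Lipschitz, so

$$R\le\|\xi-p\xi p-2\delta\operatorname{sign}(g)\|_2^2=\delta^2\big(1-\tau(p)^2+4(1-\tau(p))\big)\le6\rho\delta^2.$$

The law $\pi_\delta$ gives mass at most $\rho$ to $\{|u|>2\delta\}$, so also $D\le2\rho$.

Now set $\bar\delta^2=\alpha\sigma^2/(1-6\alpha\rho)+\alpha\iota$, $\beta=1$ and $L\ge(\|g\|+2\bar\delta)^2$. As $\epsilon_0\to0$, the map $\eta_{2\delta}$ tends to soft thresholding, uniformly on the relevant spectra and over $\alpha\sigma^2\le\delta^2\le\bar\delta^2$. Both bounds therefore persist up to $o(1)$, where we use (21) for $D$.

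For small $\epsilon_0$, the function $\delta^2-\alpha(\sigma^2+R(\delta,2\delta))$ is nonpositive at the left endpoint and positive at the right one. Take a root $\delta$, and set $\kappa=2\delta$ and $\bar\lambda=c_2\kappa(1/\alpha-D)>0$. Then (7) holds, and $\delta\le\bar\delta$ is the required bound.

Replacing $(\psi,\bar\lambda,\kappa)$ by $(\beta\psi,\beta^2\bar\lambda,\beta^2\kappa)$ preserves (7). Since $f_{>2}(\beta\sup\psi)=O(\beta^3)$, Assumption 5 holds for small $\beta$.

The lower bound is the usual dimension argument (Hsu, 2021). The predictor lies in a space of dimension at most $n$ that is independent of $G$. By irreducibility, $q_G$ is isotropic in the space of traceless quadratics, which has dimension $p_0=d(d+1)/2-1$. The expected squared distance from $q_G$ to an $n$-dimensional subspace is at least $1-n/p_0$. ∎

### E.3 Proof of Corollary 5

Lemma 11, equation (20) and Theorem 2(d) give $\mathrm{GCV}_t\to\|r_t\|^2/a_t^2=\Theta_t$. Clearly $\Theta_0=C_{00}=\sigma^2+R_0$.

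Under Assumption 5, $\kappa_t$ tends to the solution $\kappa_\infty$ of (3) for $m_\infty$. By (23),

$$\Theta_t\to(\kappa_\infty/\kappa)^2(\sigma^2+R_\infty).$$

Write $\chi(u)=\psi(u^2)$. Direct calculation gives

$$\frac{\omega(u)-\omega(v)}{u-v}-\frac1{\chi(u)\chi(v)}=\frac{(\chi(v)-\chi(u))\,(u\chi(v)+v\chi(u))}{(u-v)\,\chi(u)^2\chi(v)^2}.$$

On $[0,\infty)$, the function $\chi$ is nondecreasing and $u/\chi(u)$ is strictly increasing. Hence the right side is nonpositive, and it is negative whenever $\chi(u)\ne\chi(v)$. Inverting $\mathrm{id}+\kappa\omega$ and integrating yields

$$D(\delta,\kappa)\ge\iint\frac{uv}{uv+\kappa}\,d\mu_{m_\infty}(u)\,d\mu_{m_\infty}(v),$$

with equality exactly when $m_\infty$ is scalar. Comparing (7) with (3) gives $\kappa_\infty\le\kappa$, with the same equality case. ∎
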